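# Learning Properly from Poisoned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In targeted poisoning, an adversary who knows the test point replaces an $\eta$ fraction of the training set. A voting ensemble can keep the error at the optimal level $\Theta(d\eta)$, where $d$ is the VC dimension, but its output lies outside the hypothesis class. How much is lost if the learner must return one member of the class? We determine the worst-case answer, up to one logarithmic factor, in terms of the projection number $k$ of the class. We give a deterministic proper learner with error $\tilde O(k(\mathrm{OPT}+d\eta))$, where the known approach pays $k^2$. We then construct classes on which every proper learner has error $\Omega(\min\{1,k(\mathrm{OPT}+d\eta)\})$, even if it uses public randomness. For halfspaces in $\mathbb R^d$, the upper bound improves the realizable error from $O(d^3\eta)$ to $\tilde O(d^2\eta)$. We also determine how much trusted unlabeled data is needed to remove the factor $k$.

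## 1. Introduction

Suppose that a classifier is trained on data from sources that cannot all be trusted. A source may care about only one future decision. For example, a spammer may want a particular message to pass a filter, or an applicant may want a particular loan approved. The usual defense trains many classifiers on disjoint parts of the data and lets them vote, so that each corrupted example controls one vote (Levine & Feizi, 2021). The result is no longer a model of the type we set out to learn, and its size grows with the adversary's budget. We study *proper* learners, which must output a single member of the hypothesis class.

This problem was studied by Gao et al. (2021) and Hanneke et al. (2022). The latter proved that the optimal realizable error of unrestricted learners is $\Theta(d\eta)$. They also gave a proper learner for classes with a finite *projection number* $k$, a Helly-type parameter defined in Sec. 2.2. Their method yields $O(k^2d\eta)$ when an optimal proper base learner is available, which is $O(d^3\eta)$ for halfspaces. The gap to the unrestricted rate was left open. Is the dependence on $k$ quadratic, linear, or avoidable?

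We show that it is linear. Our learner first forms a weighted ensemble with one member for each label pattern on each subsample. It then projects the ensemble's confident predictions onto the class. Poisoning changes the weight of the wrong voters *multiplicatively*, in a sense made precise in Lemma 2, and this saves a factor of $k$.

The lower bound is harder, because a random seed lets a learner commit to its arbitrary choices in advance. We build a class in which such a commitment is impossible. Each useful hypothesis must give up one of about $k$ regions, and no rule can name these regions consistently across samples.

Our results are the following.

1. Every class has a deterministic proper learner with error $\tilde O(k(\mathrm{OPT}+d\eta))$ (Theorem 4).
2. Both terms are necessary for all $d\ge3$ and $k\ge4$, even with a public seed (Theorem 10).
3. With $N\le1/\eta$ trusted unlabeled points, the optimal worst-case realizable error is $\tilde\Theta(\min\{1,kd\eta,d/N\})$ (Theorem 11).

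Sec. 2 gives the definitions. Sec. 3 presents the learner, and Sec. 4 presents the lower bound and the extension to trusted data. Sec. 5 reviews related work and Sec. 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminary

### 2.1 Targeted poisoning

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. A hypothesis $h$ *errs* on an example $z=(x,y)$ if $h(x)\ne y$. For a distribution $D$ on examples, let $L(h)$ be the probability that $h$ errs, and let $\mathrm{OPT}=\inf_{h\in\mathcal H}L(h)$. We call $D$ *realizable* if $\mathrm{OPT}=0$.

A learner $A$ maps a sample $S$ of $n$ examples and a random seed $r$ to a classifier. It is *proper* if the classifier always belongs to $\mathcal H$. Fix an integer budget $1\le b\le n$ and put $\eta=b/n$. The error under targeted poisoning is

$$\mathrm{Err}(A,D)=\Pr_{S\sim D^n,\;z\sim D,\;r}\big[\exists S':\ \mathrm{dist}(S,S')\le b\ \text{ and }\ A(S',r)\text{ errs on }z\big],$$

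where $\mathrm{dist}$ is the Hamming distance. The adversary sees $S$, $z$ and $r$, while $D$ is fixed before $r$ is drawn. This is the default model of Gao et al. (2021), and for deterministic learners it is that of Hanneke et al. (2022). We make the usual measurability assumptions. The notation $\tilde O$ hides the logarithm in the increasing function

$$\varphi(t)=t\log_2(e+e/t).$$

### 2.2 Projection number

An *ensemble* is a finitely supported distribution $Q$ on $\mathcal H$ with rational weights. Write $Q(z)$ for the total weight of the members that err on $z$. The *projection number* (Bousquet et al., 2020) is the smallest integer $k\ge2$ such that, for every ensemble $Q$, some $h\in\mathcal H$ is correct on every example $z$ with $Q(z)<1/k$. We call such an $h$ a *projection* of $Q$. The property persists when $k$ is increased.

For halfspaces in $\mathbb R^d$ we have $k\le d+2$. To see this, represent the members of $Q$ by parameter vectors in $\mathbb R^{d+1}$. Consider the convex hulls of all sets of members with weight greater than $1-1/(d+2)$. Any $d+2$ of these hulls intersect, so Helly's theorem gives a point common to all of them. The parameters that classify a given example correctly form a convex set, so this point is a projection.

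## 3. Finding a robust proper classifier

### 3.1 First attempt: voting on disjoint blocks

Split the sample into $2kb$ blocks, train a proper classifier on each, and output a projection of the uniform ensemble. Up to constants, this is the learner of Hanneke et al. (2022).

Poisoning changes $Q(z)$ by at most $1/(2k)$. An attack on $z$ can therefore succeed only if $Q(z)\ge1/(2k)$ on the clean sample. If the base learner has risk $O(d/m)$ on $m$ examples, then $\mathbb E\,Q(z)=O(kd\eta)$. Markov's inequality gives error $O(k^2d\eta)$.

### 3.2 Why the projection number is paid twice

One factor of $k$ comes from applying Markov's inequality at the level $1/k$. The other comes from making the blocks so small that the adversary controls less than a $1/k$ fraction of them.

To avoid the second factor, we use subsamples of size about $1/\eta$. A constant fraction of these may be poisoned. We must therefore arrange that even a poisoned subsample gives little weight to a mistake on the target.

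### 3.3 Second attempt: weighted voting over label patterns

For a finite sequence $T$ of examples, let $\mathcal H|_T$ be the set of label patterns that $\mathcal H$ induces on its points. Let $M_T(\sigma)$ be the number of mistakes of the pattern $\sigma$ on $T$. Let $\mathcal H_z$ be the subclass of hypotheses that err on $z$, and define

$$Z(T)=\sum_{\sigma\in\mathcal H|_T}2^{-M_T(\sigma)},\qquad Z_z(T)=\sum_{\sigma\in\mathcal H_z|_T}2^{-M_T(\sigma)},\qquad \alpha(T,z)=\frac{Z_z(T)}{Z(T)}.$$

A nonempty class has one pattern on the empty sequence.

Choose a representative in $\mathcal H$ for each pattern by any fixed rule. Let $Q_T$ be the ensemble that gives the representative of $\sigma$ the weight $2^{-M_T(\sigma)}/Z(T)$. If that representative errs on $z$, then $\sigma\in\mathcal H_z|_T$. Hence

$$Q_T(z)\le\alpha(T,z). \tag{1}$$

The adversary may be able to influence the representatives, but the right side of (1) does not depend on them. It also changes little when an example is inserted.

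**Lemma 1.** *For every $T$ and all examples $z,z'$,*
$$\tfrac13\,\alpha(T,z)\le\alpha(T+z',z)\le3\,\alpha(T,z).$$

*Proof.* In any class, each pattern on $T$ has one or two extensions to $T+z'$. Their total weight is $\frac12$, $1$ or $\frac32$ times the weight of the original pattern. Thus each of $Z$ and $Z_z$ is multiplied by a number in $[\frac12,\frac32]$. ∎

Let $I\subseteq[n]$ contain each index independently with probability $1/b$, and let $S_I$ be the corresponding subsample.

> **Algorithm 1: Projection of the pattern ensemble**
>
> **Input:** sample $S$, budget $b$, projection number $k$
>
> 1. Form the ensemble $\bar Q_S=\mathbb E_I\,Q_{S_I}$.
> 2. Output a projection of $\bar Q_S$.

The expectation is a finite sum with rational weights, so the algorithm is deterministic and proper.

### 3.4 Robustness and accuracy

Put $\bar\alpha_S(z)=\mathbb E_I\,\alpha(S_I,z)$. By (1), this bounds $\bar Q_S(z)$. The next two lemmas show that it is stable under poisoning and small on average.

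**Lemma 2.** *If $\mathrm{dist}(S,S')\le b$, then $\bar\alpha_{S'}(z)\le23\,\bar\alpha_S(z)$ for every $z$.*

**Lemma 3.** *For independent $S\sim D^n$ and $z\sim D$, we have $\mathbb E\,\bar\alpha_S(z)\le3\,(\mathrm{OPT}+\varphi(d\eta))$.*

**Theorem 4.** *If $\mathcal H$ has VC dimension at most $d$ and projection number at most $k$, then for every $D$, Algorithm 1 satisfies*
$$\mathrm{Err}(A,D)\le69\,k\,\big(\mathrm{OPT}+\varphi(d\eta)\big).$$

*Proof.* Suppose that the output on some $S'$ within distance $b$ of $S$ errs on $z$. The definition of a projection, (1) and Lemma 2 give
$$1/k\le\bar Q_{S'}(z)\le\bar\alpha_{S'}(z)\le23\,\bar\alpha_S(z).$$
Now apply Markov's inequality and Lemma 3. ∎

**Corollary 5.** *Halfspaces in $\mathbb R^d$ have a deterministic proper learner with realizable error $O\big(d^2\eta\log(e+\frac1{d\eta})\big)$.*

For a fixed target error, a single halfspace thus tolerates a poisoned fraction of order $1/(d^2\log d)$. The previous guarantee was of order $1/d^3$.

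## 4. Limits of proper learning

### 4.1 Why a small class does not suffice

Take $p$ points, and let every hypothesis label exactly one of them $0$. We call that point the *hole*. Suppose that the target's hole has no mass and that every other point has mass about $\eta$. The adversary can hide the true hole by filling it with positive examples, and the learner must still put a hole somewhere. If the adversary could move that hole to any point, the error would be about $p\eta$.

A public seed defeats this attack, since the learner can use it to break the tie. In fact, every finite class can be learned properly with realizable error $O(\eta\log|\mathcal H|)$ (Appendix B). We need a class in which the seed cannot refer to a particular hole.

### 4.2 A class whose holes cannot be named

Fix a prime $p$. For each $J\ge1$ take a separate network with vertex set $V_J=[J]\times\mathbb F_p^J$. The first coordinate of a vertex is its *level*. A pair $u,w\in\mathbb F_p^J$ defines a path $v_1,\dots,v_J$ and shifts $a_1,\dots,a_J\in\mathbb F_p$ by

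$$v_j=\big(j,\,(w_1,\dots,w_j,u_{j+1},\dots,u_J)\big),\qquad a_j=\sum_{i\le j}u_iw_i .$$

These are the paths of a butterfly network. Two vertices of a path determine the part between them and the difference of their shifts. A single vertex contains only one factor of each product $u_iw_i$.

The domain consists of all pairs $(v,g)$, where $v$ is a vertex of some network and $g\in\mathbb F_p$. The class $\mathcal G_p$ has a hypothesis for each path $(u,w)$, each interval of levels $E$ (possibly empty), and each $c\in\mathbb F_p$:

$$h(v,g)=1\iff v=v_j\text{ and }g\ne a_j+c\text{ for some }j\in E.$$

We say that $h$ *visits* $v$ if it labels some point $(v,g)$ with $1$. In that case exactly one $g$ has $h(v,g)=0$, and this $g$ is the hole of $h$ at $v$.

**Lemma 6.** *Fix a path $(u,w)$ and any $h\in\mathcal G_p$. The levels $j$ at which $h$ visits $v_j$ form an interval. On this interval, the hole of $h$ at $v_j$ is $a_j+c$ for a single $c$, called the offset of $h$.*

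*Proof.* Let $h$ be defined by the path $(u',w')$, and suppose that it visits $v_j$ and $v_{j'}$ with $j\le j'$. Then $w_i'=w_i$ for $i\le j'$, and $u_i'=u_i$ for $i>j$. So the two paths have the same vertices at levels $j,\dots,j'$, and the same increments $u_iw_i$ for $j<i\le j'$. ∎

**Lemma 7.** *The class $\mathcal G_p$ has VC dimension at most $3$ and projection number at most $p+2$.*

A learner could fix its offset by selecting a reference level and placing the hole at $g=0$ there. However, it would have to select the same level from different samples. The next lemma rules out this strategy and all others. Let $\omega=\exp(2\pi\sqrt{-1}/p)$.

**Lemma 8.** *For every $p$, $m\ge1$ and $\gamma>0$ there is a $J$ with the following property. Let $r$ be a seed with finite range. For each $s\in\mathbb F_p\setminus\{0\}$, let $f_s(\cdot\,;r):V_J^m\to\mathbb C$ have modulus at most $1$. Then there is a nonempty $B\subseteq[J]$ such that, for every $s\ne0$,*
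$$\mathbb E_{r,u,w}\Big|\frac1{|B|^m}\sum_{t\in B^m}f_s(v_{t_1},\dots,v_{t_m};r)\,\omega^{-sa_{t_1}}\Big|^2\le\gamma^2,$$
*where $u,w$ are uniform on $\mathbb F_p^J$ and $r,u,w$ are independent.*

We apply the lemma to the Fourier coefficients of the learner's offset. It shows that the offset remains nearly uniform over the draw of the sample, even after the seed is fixed. Concentration of measure then lets the adversary reach any offset with few changes.

### 4.3 The lower bound

Given $B$ and $(u,w)$, let $F$ be the uniform distribution on $\{(v_j,g):j\in B,\ g\in\mathbb F_p\}$.

**Lemma 9.** *For every $p$ and $m\ge1$ there are a $J$ and a distribution on nonempty sets $B\subseteq[J]$ with the following property. Let $A$ be any map from $m$-tuples of points to $\mathcal G_p$. Draw $B$, draw $u,w$ uniformly, and draw $x_1,\dots,x_m,x$ independently from $F$. With probability at least $1/4$, one can change at most $\sqrt{2m\ln(8p)}$ of $x_1,\dots,x_m$ so that the output of $A$ labels $x$ with $0$.*

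Combining independent copies of $\mathcal G_p$ gives the main lower bound.

**Theorem 10.** *There is a universal constant $c_0>0$ with the following property. For all $d\ge3$ and $k\ge4$, there is a class on a countable domain, with VC dimension at most $d$ and projection number at most $k$, such that for every proper learner $A$:*

*(a) If $b\ge k\ln(8k)$, some realizable $D$ has $\mathrm{Err}(A,D)\ge c_0\min\{1,kd\eta\}$.*

*(b) If $b\ge\sqrt{2n\ln(8k)}$ and $\tau\in[0,1]$, some $D$ with $\mathrm{OPT}\le\tau$ has $\mathrm{Err}(A,D)\ge c_0\min\{1,k\tau\}$.*

For fixed $\eta$, both conditions on $b$ hold once $n$ is large. Theorems 4 and 10 then show that the optimal worst-case error over distributions with $\mathrm{OPT}\le\tau$ is

$$\tilde\Theta\big(\min\{1,\;k(\tau+d\eta)\}\big),$$

with or without a public seed. Unrestricted deterministic learners achieve $O(\tau+d\eta)$ (Hanneke et al., 2022).

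The scope of this statement should be kept in mind. It is a worst case over classes with given $d$ and $k$, and it does not determine the rate of each such class. For halfspaces, the dependence on $d$ remains between linear and quadratic. Because of its logarithm, Corollary 5 does not improve on $O(d^3\eta)$ when $\eta$ is exponentially small in $d$. We also make no claim of computational efficiency.

### 4.4 Extension: trusted auxiliary data

Suppose that the learner also receives $N$ independent unlabeled points from the marginal of $D$. The adversary sees these points but cannot change them.

**Theorem 11.** *Let $1\le N\le1/\eta$.*

*(a) Every class of VC dimension at most $d$ has a proper learner with a public seed and error $O(\mathrm{OPT}+\varphi(d/N))$.*

*(b) For the class of Theorem 10 and $b\ge k\ln(8k)$, every proper learner has error $\Omega(\min\{1,kd\eta,d/N\})$ on some realizable distribution. This holds even if the trusted points are labeled.*

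Up to the logarithm, trusted data therefore start to help at $N\approx1/(k\eta)$, and they remove the whole factor $k$ at $N\approx1/\eta$.

## 5. Related work

Levine & Feizi (2021) certified predictions against poisoning by voting over disjoint blocks. Gao et al. (2021) proved PAC learnability under sublinear budgets. Their distribution-free proper learner needs a seed hidden from the adversary. Hanneke et al. (2022) is the closest work to ours, and we take the projection step from it. Chornomaz et al. (2025) obtained excess error $\tilde O(\sqrt{d\eta})$ with randomized learners, including when the seed is public. Theorem 10(b) shows that proper learners with a public seed cannot do this. Blum et al. (2021) studied a different model, with unlimited correctly labeled insertions.

Several parts of the upper bound come from private learning. Hamm et al. (2016) transfer an ensemble to one classifier through its vote fractions, which are less sensitive than its majority labels. Exponential weights (McSherry & Talwar, 2007) on the patterns of a subsample are used by Dagan & Feldman (2020) and Chornomaz et al. (2025). The fact behind Lemma 1, that a new point splits each pattern at most in two, underlies the relabeling method of Beimel et al. (2015), which Li et al. (2025) developed further. What we add is a multiplicatively stable bound on the wrong votes of one proper ensemble at all examples simultaneously, which is what projection needs.

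The use of Ramsey's theorem in Lemma 8 follows the lower bound for privately learning thresholds of Alon, Livni, Malliaris & Moran (2019). Turning a rare mistake into an attack by concentration of measure follows Mahloujifar et al. (2019). The cover built from unlabeled points in Theorem 11(a) is standard in semi-private learning (Alon, Bassily & Moran, 2019).

## 6. Conclusion

Under targeted poisoning, requiring a proper output multiplies the worst-case error by the projection number, up to one logarithmic factor. The upper bound uses an ensemble whose wrong votes have a multiplicatively stable bound. The lower bound uses a class in which a public seed cannot break ties consistently. It remains open whether the logarithm can be removed, and whether halfspaces admit proper learners with error $\tilde O(d\eta)$.

## A. Proofs

### A.1 Proof of Lemma 2

Let $S$ and $S'$ agree outside a set $C$ of $b$ indices. Applying Lemma 1 once for each index in $I\cap C$ gives

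$$\alpha(S'_I,z)\le3^{|I\cap C|}\alpha(S_{I\setminus C},z),\qquad \alpha(S_I,z)\ge3^{-|I\cap C|}\alpha(S_{I\setminus C},z).$$

The sets $I\cap C$ and $I\setminus C$ are independent, and

$$\mathbb E\,3^{|I\cap C|}=\Big(1+\frac2b\Big)^b\le e^2,\qquad \mathbb E\,3^{-|I\cap C|}=\Big(1-\frac2{3b}\Big)^b\ge\frac13 .$$

Hence $\bar\alpha_{S'}(z)\le3e^2\,\bar\alpha_S(z)\le23\,\bar\alpha_S(z)$. ∎

### A.2 Proof of Lemma 3

Let $f(s)=d\log_2(e+es/d)$. By Sauer's lemma, $\mathcal H$ has at most $\binom{s+d}{d}\le2^{f(s)}$ patterns on $s$ points.

First take $T\sim D^m$ and put $U=T+z$. Let $G$ be the distribution on $\mathcal H|_U$ with $G(\sigma)=2^{-M_U(\sigma)}/Z(U)$. The patterns on $U$ that err on $z$ correspond bijectively to $\mathcal H_z|_T$, and their unnormalized weights sum to $Z_z(T)/2$. Since $Z(U)\le\frac32Z(T)$,

$$\alpha(T,z)\le3\Pr_{\sigma\sim G}[\sigma\text{ errs on }z].$$

The $m+1$ examples of $U$ are exchangeable. So the expectation of the probability on the right is $\mathbb E_U\mathbb E_{\sigma\sim G}M_U(\sigma)/(m+1)$.

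We have $M_U(\sigma)=\log_2(1/G(\sigma))-\log_2Z(U)$. The entropy of $G$ is at most $f(m+1)$, and $-\log_2Z(U)\le\min_\sigma M_U(\sigma)$. This minimum has expectation at most $(m+1)\mathrm{OPT}$. Therefore

$$\mathbb E\,\alpha(T,z)\le3\Big(\mathrm{OPT}+\frac{f(m+1)}{m+1}\Big).$$

It remains to average over $m=|I|\sim\mathrm{Bin}(n,1/b)$. Let $m'\sim\mathrm{Bin}(n+1,1/b)$. The function $f$ is nonnegative and concave, and $\binom nm/(m+1)=\binom{n+1}{m+1}/(n+1)$. Hence

$$\mathbb E\,\frac{f(m+1)}{m+1}\le\frac b{n+1}\,\mathbb E f(m')\le\frac b{n+1}\,f\Big(\frac{n+1}b\Big)=\varphi\Big(\frac{db}{n+1}\Big)\le\varphi(d\eta).\qquad∎$$

### A.3 Proof of Lemma 7

**VC dimension.** Suppose that four points are shattered. Some hypothesis labels all four with $1$, so their vertices lie on one path. Order the points by level, and write the middle two as $(v_{j_1},a_{j_1}+c_1)$ and $(v_{j_2},a_{j_2}+c_2)$.

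Consider any hypothesis that labels the outer two with $1$. By Lemma 6, it labels middle point $i$ with $0$ exactly when its offset is $c_i$. If $c_1=c_2$, the middle labels cannot differ. If $c_1\ne c_2$, they cannot both be $0$. This contradicts shattering.

**Projection number.** Fix an ensemble $Q$, and call $z$ *confident* if $Q(z)<1/(p+2)$. By a union bound, any $p+2$ confident examples are classified correctly by a common hypothesis.

If no confident example has label $1$, the zero function is a projection. Otherwise, the confident positive examples all lie in one network. Choose two of them, $z^-$ and $z^+$, at the lowest and highest levels $j^-$ and $j^+$. Fix a path through their vertices, and put

$$Y=\{(v_j,g):j^-\le j\le j^+,\ g\in\mathbb F_p\}.$$

Let $h_c$ be the hypothesis with this path, the interval $[j^-,j^+]$ and the offset $c$.

By Lemma 6, a hypothesis that is correct on $z^-$ and $z^+$ agrees on $Y$ with some $h_c$. It visits only one vertex per level, so it has no positive point outside $Y$ at these levels. Every confident positive example is classified correctly by some such hypothesis, and therefore lies in $Y$. It follows that each $h_c$ is correct on all confident examples outside $Y$.

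Suppose that each $h_c$ errs on some confident example $z_c$, necessarily in $Y$. Some hypothesis is correct on $z^-$, $z^+$ and all $p$ examples $z_c$. It agrees on $Y$ with one of the $h_c$, which is a contradiction. So some $h_c$ is a projection. ∎

### A.4 Proof of Lemma 8

Put $K=\lceil12m^2/\gamma^2\rceil$ and $\kappa=\gamma^2/(4(m+2))$. For $t\in[J]^m$ and $s\ne0$, define

$$\zeta_t=f_s(v_{t_1},\dots,v_{t_m};r)\,\omega^{-sa_{t_1}},$$

where we omit $s$ from the notation. All norms are in $L^2$ over $(r,u,w)$.

Let $\mathbb E_q$ denote conditional expectation given $(r,u,w_1,\dots,w_q)$, and let $e_t(q)=\|\mathbb E_q\zeta_t\|^2$. Then $e_t(q)\in[0,1]$ is nondecreasing in $q$. Also, $\mathbb E_q\zeta_t=\zeta_t$ when $q\ge\max t$.

**Step 1: levels below the sample.** We claim that

$$e_t(q)\le p^{-(\min t-q)}\qquad\text{for }q<\min t. \tag{2}$$

Let $P=\{q+1,\dots,\min t\}$. None of the vertices $v_{t_i}$ depends on the coordinates $u_P$. The shift $a_{t_1}$ depends on them only through the summand $\langle u_P,w_P\rangle$. Thus $\zeta_t=\xi\,\omega^{-s\langle u_P,w_P\rangle}$, where $|\xi|\le1$ and $\xi$ does not depend on $u_P$.

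Average over $w_P$ with everything else fixed. The result is the Fourier coefficient of $w_P\mapsto\xi$ at the frequency $s\,u_P$. This frequency is uniform on $\mathbb F_p^P$, so by Parseval's identity the coefficient has mean square at most $p^{-|P|}$. The operator $\mathbb E_q$ averages further, which cannot increase the norm. This proves (2).

**Step 2: a homogeneous set of levels.** Color each $(t,q)\in[J]^{m+1}$ by the list of the values $\lfloor e_t(q)/\kappa\rfloor$ for all $s\neq0$. The number of colors is bounded in terms of $p$ and $\kappa$.

The *order type* of a tuple is the pattern of the relations $<,=,>$ among its entries. Apply the finite Ramsey theorem once for each order type. If $J$ is large enough in terms of $p,m,\gamma$, we obtain levels $\beta_0<\beta_1<\dots<\beta_K$ on which the color of a tuple depends only on its order type. By starting with a larger homogeneous set and discarding elements, we can also ensure $p^{-(\beta_1-\beta_0)}\le\kappa$. Let $B=\{\beta_1,\dots,\beta_K\}$.

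**Step 3: only increments next to the sample matter.** Let $\Delta_i=\mathbb E_{\beta_i}-\mathbb E_{\beta_{i-1}}$. For $t\in B^m$ we have the orthogonal decomposition

$$\zeta_t=\mathbb E_{\beta_0}\zeta_t+\sum_{i=1}^K\Delta_i\zeta_t .$$

By (2), the first term has squared norm at most $\kappa$.

Call $i$ *active* for $t$ if $\beta_{i-1}$ or $\beta_i$ is an entry of $t$. The inactive indices form at most $m+1$ maximal runs. For a run $i,\dots,i'$, no entry of $t$ lies in $[\beta_{i-1},\beta_{i'}]$. So $(t,\beta_{i-1})$ and $(t,\beta_{i'})$ have the same order type, and the run has total squared norm

$$e_t(\beta_{i'})-e_t(\beta_{i-1})\le\kappa .$$

Let $\zeta_t'$ be the sum of $\Delta_i\zeta_t$ over the active indices. Then $\|\zeta_t'\|\le1$ and $\|\zeta_t-\zeta_t'\|^2\le(m+2)\kappa=\gamma^2/4$.

**Step 4: different samples are nearly orthogonal.** The variables $\zeta_t'$ and $\zeta_{t'}'$ are orthogonal unless $t$ and $t'$ share an active index. Sharing one requires an entry $\beta_i$ of $t$ and an entry $\beta_{i'}$ of $t'$ with $|i-i'|\le1$. For independent uniform $t,t'\in B^m$, this has probability at most $3m^2/K\le\gamma^2/4$.

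The average of the $\zeta_t'$ therefore has norm at most $\gamma/2$. By Step 3 and the triangle inequality, the average of the $\zeta_t$ has norm at most $\gamma$. ∎

### A.5 Proof of Lemma 9

We use the following consequence of McDiarmid's (1989) inequality. Let $X$ have $m$ independent coordinates, let $\Pr[X\in W]\ge a>0$, and let $\theta\in(0,1)$. Then, with probability at least $1-\theta$,

$$\mathrm{dist}(X,W)\le\sqrt{m/2}\,\Big(\sqrt{\ln(1/a)}+\sqrt{\ln(1/\theta)}\Big). \tag{3}$$

Indeed, the lower tail bound shows that the mean distance is at most $\sqrt{(m/2)\ln(1/a)}$, and the upper tail bound then gives (3).

Take $J$ from Lemma 8 with $m+1$ in place of $m$ and $\gamma=1/(16p)$. Restrict all inputs and outputs to this network. There are then finitely many maps $A$ and finitely many sets $B$. By the minimax theorem, it suffices to show that for every random map $A_r$, some fixed $B$ gives success probability at least $1/4$.

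Given vertices $y_0,\dots,y_m$, draw $g_1,\dots,g_m$ uniformly from $\mathbb F_p$ and let $h=A_r((y_1,g_1),\dots,(y_m,g_m))$. Define

$$f_s(y_0,\dots,y_m;r)=\mathbb E_g\Big[\mathbf 1\{h\text{ visits }y_0\}\;\omega^{\,s\cdot(\text{hole of }h\text{ at }y_0)}\Big].$$

Let $B$ be the set that Lemma 8 provides for these functions.

Now fix $(r,u,w)$. Let $X\sim F^m$, and let $j$ be uniform on $B$ and independent of $X$. Put

$$\nu(c)=\Pr_{X,j}\big[A_r(X)\text{ visits }v_j\text{ and has offset }c\big],\qquad\rho=\sum_c\nu(c).$$

For $s\ne0$, the coefficient $\hat\nu(s)=\sum_c\nu(c)\omega^{sc}$ is exactly the average in Lemma 8. Hence $\mathbb E\sum_{s\ne0}|\hat\nu(s)|\le p\gamma=1/16$. With probability at least $3/4$ over $(r,u,w)$, this sum is at most $1/4$. In that case Fourier inversion gives

$$\nu(c)\ge(\rho-\tfrac14)/p\qquad\text{for every }c. \tag{4}$$

Assume (4), and let $\pi(x)=\Pr_X[A_r(X)(x)=0]$. We claim that $\pi(x)\ge1/(8p)$ for at least half of the points $x$ in the support of $F$.

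- Suppose that $\rho\ge3/8$. A hypothesis with offset $c$ labels $x=(v_j,a_j+c)$ with $0$, whether or not it visits this $v_j$. So $\pi(x)\ge\nu(c)\ge1/(8p)$ for every $x$ in the support.
- Suppose that $\rho<3/8$. Since $\rho$ is the average over $j\in B$ of the probability of visiting $v_j$, at least half of these vertices are visited with probability at most $3/4$. Every point $x$ at such a vertex has $\pi(x)\ge1/4$.

For each $x$ with $\pi(x)\ge1/(8p)$, apply (3) with $W=\{X:A_r(X)(x)=0\}$, $a=1/(8p)$ and $\theta=1/3$. With probability at least $2/3$, the distance is at most $\sqrt{2m\ln(8p)}$. The overall success probability is at least $\frac34\cdot\frac12\cdot\frac23=\frac14$. ∎

### A.6 Proof of Theorem 10

Let $p$ be the largest prime that is at most $k-2$. Bertrand's postulate gives $p\ge k/4$. Let $R=\lfloor d/3\rfloor\ge d/5$.

Take $R$ disjoint copies of the domain of $\mathcal G_p$, together with one dummy point. A hypothesis in $\mathcal H$ uses an arbitrary member of $\mathcal G_p$ on each copy and labels the dummy point $0$. By Lemma 7, the VC dimension is at most $3R\le d$. Projecting on each copy separately shows that the projection number is at most $p+2\le k$.

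**Part (a).** Put $m=\lfloor pb/16\rfloor$. From $b\ge k\ln(8k)$ we get $pb\ge16$, so that

$$m\ge\frac{pb}{32},\qquad \frac{8m}p\le\frac b2,\qquad\sqrt{2m\ln(8p)}\le\frac b2. \tag{5}$$

We first make the distribution of Lemma 9 realizable. Let $F_c$ be $F$ conditioned on avoiding the points $(v_j,a_j+c)$. When all its points are labeled $1$, it is realized by the hypothesis with path $(u,w)$, interval $[J]$ and offset $c$.

Draw $(B,u,w,x_1,\dots,x_m,x)$ as in Lemma 9. Choose $c$ uniformly from the $p-1$ values for which $x$ is in the support of $F_c$. Replace each $x_i$ outside that support by a fresh draw from $F_c$. Then $c$ is uniform and independent of $(B,u,w)$. Given these four parameters, the modified sample and $x$ are independent draws from $F_c$.

The number of replacements has mean $m/p$, so it exceeds $8m/p$ with probability at most $1/8$. The adversary can undo the replacements and then apply the attack of Lemma 9. By (5), we have shown the following.

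> **(∗)** For every map $A$, with probability at least $1/8$ over $(B,u,w,c)$ and over $m$ training points and a test point drawn from $F_c$, at most $b$ changes make $A$ label the test point $0$.

Now draw $(B,u,w,c)$ independently for each copy. Let $D$ give each copy the mass $\mu=\min\{1/R,\,m/(2n)\}$, distributed as that copy's $F_c$ with label $1$. Put the remaining mass on the dummy point with label $0$. Every such $D$ is realizable.

Fix a copy $i$. By Markov's inequality, with probability at least $1/2$ it receives at most $m$ training examples. Condition on the seed, on which training positions fall in copy $i$, and on all parameters and training examples outside that copy. These variables are independent of the parameters of copy $i$.

The learner's output on copy $i$ is now a fixed function of at most $m$ points. We regard it as a function of $m$ points that ignores the surplus. By (∗), a test point from copy $i$ can be attacked with probability at least $1/8$. Summing over the copies gives

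$$\mathbb E_D\,\mathrm{Err}(A,D)\ge\frac{R\mu}{16}=\frac1{16}\min\Big\{1,\frac{Rm}{2n}\Big\}\ge\frac1{16}\min\Big\{1,\frac{kd\eta}{1280}\Big\}.$$

Some fixed $D$ attains this bound.

**Part (b).** Apply Lemma 9 with $m=n$. Give the first copy the mass $\mu=\min\{1,p\tau\}$, distributed as $F$ with label $1$, and put the rest on the dummy point. A hypothesis that follows the whole path has error $\mu/p$, so $\mathrm{OPT}\le\tau$.

Condition on the seed and on which training positions fall in the first copy. Since $b\ge\sqrt{2n\ln(8p)}$, Lemma 9 gives

$$\mathbb E_D\,\mathrm{Err}(A,D)\ge\mu/4\ge\tfrac1{16}\min\{1,k\tau\}.\qquad∎$$

## B. Proper learning with trusted data

### B.1 Finite classes

Let $\mathcal C\subseteq\mathcal H$ be finite and fixed, and let $M_S(h)$ count the mistakes of $h$ on $S$. Put

$$\lambda=\frac1{2b},\qquad W(h)=e^{-\lambda M_S(h)},\qquad G(h)=\frac{W(h)}{\sum_{h'\in\mathcal C}W(h')}.$$

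The seed consists of independent standard exponential variables $\xi_h$. The learner outputs the $h\in\mathcal C$ that minimizes $\xi_h/W(h)$.

Suppose that $h$ is the output on some sample within distance $b$ of $S$. Then the weights computed from $S$ satisfy $\xi_h/(eW(h))\le\xi_{h'}/W(h')$ for all $h'\ne h$. This event has probability

$$\frac{eW(h)}{eW(h)+\sum_{h'\ne h}W(h')}\le e\,G(h).$$

A union bound gives $\mathrm{Err}\le e\,\mathbb E_S\sum_hG(h)L(h)$.

Let $\lambda'=1-e^{-\lambda}\ge\lambda/2$. Then $\mathbb E_SW(h)=(1-\lambda'L(h))^n\le e^{-\lambda'nL(h)}$. For any $h_0\in\mathcal C$, Jensen's inequality gives

$$\lambda'n\sum_hG(h)L(h)\le\ln\sum_hG(h)e^{\lambda'nL(h)}\le\ln\sum_hW(h)e^{\lambda'nL(h)}+\lambda M_S(h_0).$$

By Jensen's inequality again, the right side has expectation at most $\ln|\mathcal C|+\lambda nL(h_0)$. Hence

$$\mathrm{Err}\le e\,\big(2L(h_0)+4\eta\ln|\mathcal C|\big). \tag{6}$$

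### B.2 Proof of Theorem 11

**Part (a).** Let $\mathcal C$ contain one representative of each pattern on the trusted points, and run the learner of Sec. B.1. Sauer's lemma and $\eta\le1/N$ give $\eta\ln|\mathcal C|\le\varphi(d/N)$.

Fix $h^*\in\mathcal H$, and let $h_0\in\mathcal C$ represent its pattern. By the bound of Blumer et al. (1989), the largest probability of disagreement with $h^*$, among hypotheses that agree with it on $N$ random points, has expectation $O(\varphi(d/N))$. Thus $\mathbb E\,L(h_0)\le L(h^*)+O(\varphi(d/N))$. Apply (6) conditionally on the trusted points, and take the infimum over $h^*$.

**Part (b).** Repeat the proof of Theorem 10(a) with $\mu=\min\{1/R,\,m/(2n),\,1/(2N)\}$. With probability at least $1/2$, independently of the training sample, no trusted example falls in copy $i$. On that event the trusted examples and their labels are independent of the parameters of copy $i$, so we can condition on them as well. The same argument gives

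$$\mathbb E_D\,\mathrm{Err}(A,D)\ge R\mu/32=\Omega(\min\{1,kd\eta,d/N\}).\qquad∎$$
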